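\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\ltwo}{\ell^2}
\newcommand{\linf}{\ell^\infty}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\title{Reversals and the Confidence Floor\\ in Traditional Forecasting Competitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contestants in a winner-take-all forecasting competition misreport in order to add variance to their scores.
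Do they tell many small lies or a few large ones?
We answer this question for a large field of $n$ forecasters who all know the true probabilities of $m$ independent events.
Under the quadratic score, every equilibrium has approximately the same form.
An entropy equation determines a \emph{confidence floor}.
A typical forecaster is truthful where her confidence is above the floor, and rounds her other beliefs out to the floor, sometimes on the wrong side of $1/2$.
Given many coins of bias $p\neq 1/2$, she reports about $1-p$ on $\Theta(\ln n)$ of them and about $p$ on the rest.
Equilibria are therefore truthful in the long run in $\ltwo$, but not in $\linf$.
We also show that no strictly proper scoring rule with a continuous expected score removes the large lies.
Under the log score, they are claims of near certainty on $\Theta(\ln n)$ events.
\end{abstract}

\section{Introduction}

Most forecasting competitions score each prediction with a proper scoring rule and award the prize to the highest total.
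This mechanism, called Simple Max, rewards a contestant for finishing first, so she may give up some expected score to change its variance.
\citet{monroe2024} show that a clear leader lowers her variance by hedging.
They conjecture that members of a pack of equally good forecasters raise theirs by extremizing.

Their paper uses two notions of approximate truthfulness.
Its negative result concerns $\ltwo$ truthfulness, which asks that the average lie be small.
Its positive result concerns $\linf$ truthfulness, which asks that every lie be small.
In both results the two notions give the same verdict.
Yet a forecaster who wants variance has a choice: she can perturb all of her predictions slightly, or she can sacrifice a few of them entirely.
Which does she do in equilibrium?
The answer matters to anyone who relies on her forecast of one particular event.

We study this question for a pack of $n$ forecasters who all know the true probabilities.
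Our main result, Theorem~\ref{thm:floor}, describes a typical report under the quadratic score.
It applies to every equilibrium, pure or mixed, symmetric or not, and its error bounds depend on neither the number of events nor their probabilities.
Forecasters avoid an interval $(q,1-q)$ around $1/2$.
They report beliefs outside this interval truthfully and round beliefs inside it to $q$ or $1-q$, with no bias in any fixed direction.
The interval is just wide enough that rounding removes $\ln n$ nats of entropy from the forecast.

When events are plentiful, this behavior looks quite unlike extremizing.
If every event has probability $0.3$, a typical member of a large field reports about $0.7$ on roughly $2.95\ln n$ events, and about $0.3$ on the others.
We call these lies \emph{reversals}.
Adding events makes them neither smaller nor fewer.

We next ask whether another scoring rule would lead to small lies, and find that none does.
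For every strictly proper rule with a continuous expected score, there is a coin bias at which nearly all members of a large field tell a large lie (Theorem~\ref{thm:all}).
The log score needs a separate argument, which again gives the form of the reports (Theorem~\ref{thm:log}).

\subsection{Related work}
\citet{lichtendahl2007} show that competing forecasters extremize on a single event.
\citet{witkowski2023} observe that misreporting some events can remain profitable however many events there are, and \citet{aldous2019} finds by simulation that noisy forecasters often win large tournaments.
These works do not describe equilibria with many events.
\citet{monroe2024} list both the full-information game and the log score as directions for future work.

The closest result is that of \citet{frongillo2026}, who study the same full-information game, following the large-population analyses of \citet{laster1999} and \citet{ottaviani2006}.
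They show that in every pure equilibrium all reports lie in $\{0,1\}^m$ once $n$ exceeds the reciprocal of the smallest outcome probability.
They prove a similar statement for symmetric mixed equilibria with $n$ sufficiently large.
For coins of bias $p<1/2$, their pure-equilibrium condition is $n>p^{-m}$.
Theorem~\ref{thm:floor} covers the range below this bound.
It also locates the sharp threshold at which \emph{almost all} reports become extreme (Corollary~\ref{cor:threshold}).
For $p=0.1$ this threshold is about $1.38^m$, compared with $p^{-m}=10^m$.

Our method treats the $n$ reports as a lossy code for the outcome.
Lemmas~\ref{lem:expert} and~\ref{lem:upper} adapt the achievability and converse arguments of rate--distortion theory \citep{shannon1959,csiszar1974,kostina2012}, and we claim no novelty for the underlying rate--distortion function.
Lemma~\ref{lem:eq}(i) resembles the stability property of committee lotteries \citep{cheng2020}, and \citet{frongillo2026} use it for deviations to vertices.
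The special role of $1-p$ also appears in the inequality of \citet{kearns1998}.
Randomized play in contests with logarithmic payoffs goes back to \citet{bell1980}.

\section{Model}

There are $m$ independent binary events $Y=(Y_1,\dots,Y_m)$ with biases $\theta\in(0,1)^m$, which are common knowledge among $n\ge2$ forecasters.
For $r\in[0,1]^m$, let $P_r$ be the product distribution on $\{0,1\}^m$ with mean $r$, so that $Y\sim P_\theta$.
We write $h$ for the binary entropy in nats, $\KL$ for the binary relative entropy, and $\|\cdot\|$ for the Euclidean norm.
Throughout, $L=\ln n$.

Forecaster $i$ submits a report $r_i\in\Rep^m$.
The set $\Rep\subseteq[0,1]$ may be any closed set that contains $0$, $1$ and each $\theta_t$, and that comes within $1/m$ of every point of $[0,1]$.
This covers the usual model $\Rep=[0,1]$.
It also covers fine finite grids, where equilibria exist by Nash's theorem.

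\subsection{The Simple Max mechanism}
Given a scoring rule $S$, the \emph{gain} of a report is its total score relative to the truth,
\[ g(r,y)=\sum_{t=1}^m \bigl(S(r_t,y_t)-S(\theta_t,y_t)\bigr). \]
Simple Max selects a forecaster whose gain equals $M=\max_i g(r_i,Y)$, uniformly at random in case of a tie.
A forecaster's utility is her probability of being selected.
An \emph{equilibrium} is a mixed Nash equilibrium $(\sigma_1,\dots,\sigma_n)$ of this game.

\subsection{Approximate truthfulness}
Following \citet{monroe2024}, a report $r$ is \emph{$\gamma$-$\ltwo$ truthful} if $\|r-\theta\|\le\gamma\sqrt m$, and \emph{$\gamma$-$\linf$ truthful} if $\|r-\theta\|_\infty\le\gamma$.

\begin{definition}[Typical and winning reports]
In an equilibrium, the \emph{typical report} $R$ is the report of a uniformly random forecaster.
The \emph{winning report} $R^*$ is the report of the selected forecaster.
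\end{definition}

We call a quantity $O_P(f)$ if for each $\delta>0$ there is a $C$ such that, for all large $n$, its magnitude is at most $Cf$ with probability at least $1-\delta$.
Such bounds are uniform in $m$, $\Rep$ and the equilibrium.

\subsection{Equilibrium conditions}
Three facts hold under any scoring rule.
The first lets us study the typical report through the winning one.

\begin{lemma}\label{lem:eq}
In every equilibrium:
\begin{enumerate}
\item[(i)] $\Pr[g(r,Y)>M]\le 1/n$ for every $r\in\Rep^m$;
\item[(ii)] every forecaster has utility at least $1/(2n)$;
\item[(iii)] $\Pr[R\in B]\le 2\Pr[R^*\in B]$ for every Borel set $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U_i$ be the equilibrium utilities, which sum to $1$.
Some forecaster has $U_i\le1/n$, and by switching to $r$ she would win whenever $g(r,Y)>M$.
This proves (i).

Choose $j$ with $U_j\ge1/n$, and let $i\ne j$ switch to an independent copy of $\sigma_j$.
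Removing $i$'s old report cannot hurt $j$, and adding her new one cannot lower the probability that one of the two wins.
By symmetry they share this probability equally.
Thus $U_i\ge U_j/2$, which proves (ii).

Finally, $\sigma_i$-almost every report earns exactly $U_i$.
Hence $\Pr[R^*\in B]=\sum_iU_i\sigma_i(B)$, and (iii) follows from (ii).
\end{proof}

The second fact compares the winner with a better informed outsider.
An \emph{expert} is a finitely supported random vector $Z\in(0,1)^m$ with independent coordinates and mean $\theta$.
We couple it to the outcome by drawing $Y\sim P_Z$ given $Z$, independently of the reports.
This leaves the law of $Y$ unchanged.
The expert's \emph{information} is $\imath=\ln\bigl(P_Z(Y)/P_\theta(Y)\bigr)$.
Write $\hat z$ for a nearest point to $z$ in $\Rep^m$.

\begin{lemma}\label{lem:expert}
For every equilibrium, expert and $s>0$, we have $\Pr[g(\hat Z,Y)>M \text{ and } \imath\le L-s]\le e^{-s}$.
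\end{lemma}
\begin{proof}
Condition on $Z=z$.
Where $\imath\le L-s$ we have $P_z(y)\le ne^{-s}P_\theta(y)$.
The conditional probability is therefore at most $ne^{-s}\Pr_{Y\sim P_\theta}[g(\hat z,Y)>M]$.
Now apply Lemma~\ref{lem:eq}(i).
\end{proof}

The third fact follows from Markov's inequality and a union bound.

\begin{lemma}\label{lem:union}
Suppose $\E e^{f(r,Y)}\le1$ for all $r\in B$, and let $r_1,\dots,r_n$ be random vectors independent of $Y$.
With probability at least $1-e^{-s}$, every $r_i\in B$ satisfies $f(r_i,Y)\le L+s$.
\end{lemma}

\section{Reversals: Equilibrium Under the Quadratic Score}\label{sec:quadratic}

In this section $S(r,y)=1-(r-y)^2$.
By Lemma~\ref{lem:expert}, the winner scores about as well as any expert with $L$ nats of information.
We identify the best such expert and show that a report can match her score only by resembling her forecast.

\subsection{Setting}
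We use centered coordinates $x=2r-1$, $b=2\theta-1$ and $\xi=2Y-1$, and call $|x_t|$ the \emph{confidence} of a report on event $t$.
Multiplying the score by $4$ does not change the game, so we take
\[ g(x,\xi)=\|b-\xi\|^2-\|x-\xi\|^2 . \]
Define
\[ J(z)=\ln2-h\Bigl(\frac{1+z}2\Bigr)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)},\qquad
\beta(z)=\frac{\artanh z}{z}=\sum_{k\ge0}\frac{z^{2k}}{2k+1}, \]
and, for $c\in[0,1]$,
\[ I(c)=\sum_t\bigl(J(c)-J(b_t)\bigr)_+,\qquad \Gamma(c)=\sum_t\bigl(c^2-b_t^2\bigr)_+ . \]
The function $I$ is continuous, and strictly increasing where it is positive.
It runs from $I(0)=0$ to $I(1)=\sum_th(\theta_t)$.

\begin{definition}[Confidence floor]
The \emph{confidence floor} is the unique $a\in(0,1]$ with $I(a)=\min\{L,I(1)\}$.
Let $a_t=\max\{a,|b_t|\}$.
The \emph{defect} of a report $x$ is
\[ D(x)=\sum_td_t(x_t),\qquad d_t(z)=(z^2-a_t^2)^2+(a_t^2-a^2)(z-b_t)^2 . \]
\end{definition}

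The defect is zero exactly when $x_t=\pm a$ on events with $|b_t|\le a$ and $x_t=b_t$ on all others.

The derivative of $J(z)$ with respect to $z^2$ is $\beta(z)/2$, which is increasing in $|z|$ and at least $1/2$.
Hence, for $0\le c<a$,
\begin{equation}\label{eq:slope}
\Gamma(a)-\Gamma(c)\le\frac{2}{\beta(c)}\bigl(I(a)-I(c)\bigr),\qquad\text{and in particular}\qquad\Gamma(a)\le2L .
\end{equation}
For the rest of the section, fix $\delta\in[1/n,1)$ and put $\rho=\sqrt{L/\delta}$.
Note that $\rho\ge0.8$.
Also $\rho\ge\ln(1/\delta)$, because both $L$ and $1/\delta$ are at least $\ln(1/\delta)$.

\subsection{The winning score}
For $c\in(0,1)$, the \emph{level-$c$ expert} is given in centered coordinates as follows.
If $|b_t|<c$, then $Z_t\in\{-c,c\}$ with mean $b_t$.
Otherwise $Z_t=b_t$.

\begin{lemma}\label{lem:moments}
The level-$c$ expert satisfies
\[ \E g(Z,\xi)=\Gamma(c),\quad \Var g(Z,\xi)\le4\Gamma(c),\quad \E\imath=I(c),\quad \Var\imath\le4\beta(c)I(c). \]
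\end{lemma}

The proof is in \S~\ref{app:moments}.
For $c\le a$, Chebyshev's inequality and \eqref{eq:slope} show that each of the bounds
\begin{equation}\label{eq:cheb}
|g(Z,\xi)-\Gamma(c)|\le3\rho,\qquad |\imath-I(c)|\le2\rho\sqrt{\beta(c)}
\end{equation}
holds with probability at least $1-\delta$.

\begin{lemma}\label{lem:lower}
In every equilibrium, $M\ge\Gamma(a)-19\rho$ with probability at least $1-3\delta$.
\end{lemma}
\begin{proof}
Suppose first that $L\le3\rho$, so that $\Gamma(a)\le6\rho$.
Lemma~\ref{lem:eq}(i) applied to the truthful report gives $\Pr[M<0]\le1/n\le\delta$, which suffices.

Otherwise, since $\beta(0)=1$ and $\beta(c)\to\infty$ as $c\to1$, there is a $c\in(0,1)$ with $I(c)+3\rho\sqrt{\beta(c)}=L$.
Then $c<a$, and \eqref{eq:slope} gives $\Gamma(c)\ge\Gamma(a)-6\rho$.
By \eqref{eq:cheb}, with probability at least $1-2\delta$ the level-$c$ expert has $g(Z,\xi)\ge\Gamma(a)-9\rho$ and $\imath\le L-\rho$.
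Rounding her forecast to $\Rep^m$ costs at most $8/m$ per event, hence at most $8\le10\rho$ in total.
Lemma~\ref{lem:expert} with $s=\rho$ completes the proof.
\end{proof}

No list of $n$ reports can do much better, and a report with a large defect does much worse.

\begin{lemma}\label{lem:upper}
Let $x_1,\dots,x_n\in[-1,1]^m$ be any random vectors independent of $\xi$.
With probability at least $1-3\delta$,
\[ g(x_i,\xi)+\tfrac1{12}D(x_i)\le\Gamma(a)+9\rho\qquad\text{for all }i. \]
\end{lemma}

The proof is in \S~\ref{app:upper}.

\subsection{The confidence floor}
We can now state the main result.

\begin{theorem}\label{thm:floor}
Fix any $n$, $m$, $\theta$, equilibrium, and unit vector $u\in\mathbb R^m$.
Let $\delta\in[1/n,1)$ and $\rho=\sqrt{L/\delta}$.
With probability at least $1-40\delta$, the typical report $X=2R-1$ satisfies
\begin{enumerate}
\item[(a)] (Form of the lies) $D(X)\le336\rho$;
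\item[(b)] (Total size) $\bigl|\,\|X-b\|-\sqrt{\Gamma(a)}\,\bigr|\le31\sqrt\rho$;
\item[(c)] (No common direction) $|\langle u,X-b\rangle|\le17\sqrt\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:eq}(iii), it suffices to prove these bounds for the winning report $X^*$ with probability $1-20\delta$.
By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, except with probability $6\delta$,
\begin{equation}\label{eq:sandwich}
\Gamma(a)-19\rho\le M\le\Gamma(a)+9\rho-\tfrac1{12}D(X^*).
\end{equation}
This gives (a).

For the other parts, we use the fact that no fixed correction of the reports can improve much on the winner.
Let $v(x)$ be a unit vector depending measurably on $x$.
Apply Lemma~\ref{lem:upper} to each of the two lists $x_i\pm\sqrt\rho\,v(x_i)$, after clipping them to the cube, which only raises their gains.
We have $g(x+sv,\xi)=g(x,\xi)+2s\langle v,\xi-x\rangle-s^2$.
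Together with \eqref{eq:sandwich}, this shows that outside a further event of probability $6\delta$,
\begin{equation}\label{eq:calib}
|\langle v(X^*),\xi-X^*\rangle|\le\frac{29\rho}{2\sqrt\rho}\le15\sqrt\rho .
\end{equation}

First take $v(x)=(x-b)/\|x-b\|$, with $v(b)$ arbitrary, and let $N=\|X^*-b\|$.
Since $M=N^2+2N\langle v(X^*),\xi-X^*\rangle$, we obtain $|N^2-\Gamma(a)|\le19\rho+30N\sqrt\rho$.
Let $\Delta=|N-\sqrt{\Gamma(a)}|$ and suppose $\Delta>0$.
Dividing by $N+\sqrt{\Gamma(a)}\ge\max\{N,\Delta\}$ gives $\Delta\le19\rho/\Delta+30\sqrt\rho$, which implies (b).

Next take $v\equiv u$.
By Hoeffding's inequality, $|\langle u,\xi-b\rangle|\le\sqrt{2\rho}$ except with probability $2e^{-\rho}\le2\delta$.
With \eqref{eq:calib} this gives (c).
The failure probabilities sum to $20\delta$.
\end{proof}

Suppose the biases are bounded away from $0$ and $1$, and $L\le I(1)$.
Then $\Gamma(a)=\Theta(L)$.
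The squared size of the lie is thus of order $L$, while its defect and its squared component in any fixed direction are $O_P(\sqrt L)$.
Taking $u=b/\|b\|$ shows that uniform extremizing accounts for a vanishing share of the lie.

\subsection{Reversals}
We now specialize to $\theta=(p,\dots,p)$ for a fixed $p\in(0,1/2)$.
These are the coins of \citet{monroe2024}, except that every forecaster is now informed.
The floor is $a=1-2q$, where $q\in[0,p)$ solves $h(q)=(h(p)-L/m)_+$.

\begin{corollary}\label{cor:reversal}
The typical report is within distance $O_P(L^{1/4})$ of a vector in $\{q,1-q\}^m$ that equals $1-q$ on $m\frac{p-q}{1-2q}+O_P(L^{3/4})$ events.
If $m\ge L^2$, it is within distance $O_P(L^{1/4})$ of a vector that equals $1-p$ on
\[ \frac{\ln n}{(1-2p)\ln\frac{1-p}{p}}+O_P(L^{3/4}) \]
events and equals $p$ on all others.
\end{corollary}
\begin{proof}
Let $b_0=1-2p<a$, and let $X'$ be a nearest point to $X$ in $\{-a,a\}^m$.
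Since $D(X)\ge a^2\|X-X'\|^2$, Theorem~\ref{thm:floor}(a) gives $\|X-X'\|=O_P(L^{1/4})$.
Part (b) and \eqref{eq:slope} then give $\|X'-b\|^2=m(a^2-b_0^2)+O_P(L^{3/4})$.
If $X'$ has $k$ positive coordinates, the left side equals $m(a-b_0)^2+4ab_0k$.
Thus $k=m(a-b_0)/(2a)+O_P(L^{3/4})$, which is the first claim.

If $m\ge L^2$, then $p-q=L/\bigl(m\ln\frac{1-p}p\bigr)+O(L^2/m^2)$.
Substituting gives the second count.
Replacing $q$ by $p$ moves the vector by $\sqrt m\,(p-q)=O(1)$.
\end{proof}

To see why reversals appear, consider an event on which a forecaster reports $z$ and the outcome behaves like a coin of bias $z$.
She gains $(z-p)^2$ on average, and this luck costs $\KL(z\|p)$ nats.
The luckiest of $n$ forecasters has about $\ln n$ nats to spend, and the ratio of gain to cost is largest at $z=1-p$.

As the field grows, $q$ falls from $p$ to $0$, and reversals turn into fully extreme reports.

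\begin{corollary}\label{cor:threshold}
Fix $\epsilon>0$ and let $m,n\to\infty$.
In every equilibrium, $\Pr[R\in\{0,1\}^m]$ tends to $0$ if $L\le(1-\epsilon)mh(p)$, and to $1$ if $L\ge(1+\epsilon)mh(p)$.
\end{corollary}
\begin{proof}
In the first case $q$ is bounded away from $0$.
By Corollary~\ref{cor:reversal}, $R$ is at distance at least $q\sqrt m-O_P(m^{1/4})$ from every vertex.

In the second case, Lemma~\ref{lem:eq}(i) with $r=y$ gives $\Pr[Y=y,\,R^*\ne y]\le1/n$ for each $y$.
There are $o(n)$ outcomes with $P_\theta(y)\ge e^{-(1+\epsilon/2)mh(p)}$, and by the law of large numbers they have total probability $1-o(1)$.
Thus $\Pr[R^*\neq Y]\to0$, and Lemma~\ref{lem:eq}(iii) applies.
\end{proof}

Corollary~\ref{cor:reversal} shows that a large field is far from $\linf$ truthful however large $m$ is.
In contrast, $\ltwo$ truthfulness holds in the long run for every field size.

\begin{proposition}\label{prop:ltwo}
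For all $n\ge2$, $m$ and $\theta$, in every equilibrium, all reports are almost surely $\gamma$-$\ltwo$ truthful with $\gamma=\sqrt{32\ln(20n^2)/m}$.
\end{proposition}

Large lies also occur in the smallest field.
\citet{monroe2024} prove $\linf$ truthfulness for two forecasters who are sufficiently uncertain about each other's reports.
Under full information, equilibrium mixing does not have this effect.

\begin{proposition}\label{prop:two}
Let $n=2$ and $\theta=(p,\dots,p)$ with $p<1/2$.
There is a $\gamma>0$ such that, for all large $m$ and in every equilibrium, each forecaster $i$ has $\Pr[\|r_i-\theta\|_\infty>\gamma]\ge\gamma$.
\end{proposition}

We prove the two propositions in \S~\ref{app:props}.

\section{Changing the Scoring Rule}\label{sec:rules}

A designer might hope that some other scoring rule makes small lies the best source of variance.
We consider all rules of the following kind.

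\begin{condition}\label{cond:proper}
The rule $S$ is strictly proper and real valued, except that $S(0,1)$ and $S(1,0)$ may be $-\infty$.
Its expected score $G(r)=\E_{Y\sim r}S(r,Y)$ is continuous on $[0,1]$.
\end{condition}

For such a rule $G$ is strictly convex, and $S(r,y)=G(r)+G'(r)(y-r)$ for $r\in(0,1)$, where $G'(r)$ is a subgradient of $G$ \citep{savage1971,gneiting2007}.
Let $B(z,p)=G(z)-G(p)-G'(p)(z-p)$.
Call $p$ \emph{regular} if $G'$ is differentiable at $p$, and in that case put $w(p)=p(1-p)G''(p)$.
Almost every $p$ is regular because $G'$ is monotone.

A lie from $p$ to $z$ earns $B(z,p)/\KL(z\|p)$ per nat of luck, and this ratio tends to $w(p)$ as $z\to p$.
Under every rule but one, some large lie earns more than the small ones.

\begin{lemma}\label{lem:dichotomy}
Under Condition~\ref{cond:proper}, one of the following holds.
\begin{enumerate}
\item[(i)] $B(z,p)>w(p)\KL(z\|p)$ for some regular $p$ and some $z\in(0,1)$.
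\item[(ii)] $S$ is a positive multiple of the log score $\ln P_r(y)$, plus a function of $y$.
\end{enumerate}
\end{lemma}

The proof is in \S~\ref{app:dichotomy}.

\subsection{The log score}
Under the log score all lies earn the same amount per nat, so this comparison cannot separate them.
What separates them is that the winning gain is predictable to within a constant.
Overshooting it is wasteful, so a forecaster wants a bet whose payoff is nearly fixed when it succeeds.

\begin{definition}[Parlay]
Given a set of events $T$ and $s\in\{0,1\}^T$, the \emph{parlay} on $s$ reports $s_t$ for $t\in T$ and $\theta_t$ for $t\notin T$.
Its \emph{length} is $\Lambda=-\ln\Pr[Y_t=s_t\text{ for all }t\in T]$.
\end{definition}

A parlay gains $\Lambda$ if all of its claims come true, and $-\infty$ otherwise.

\begin{theorem}\label{thm:log}
Fix $\alpha\in(0,1/2]$, and suppose that $\theta\in[\alpha,1-\alpha]^m$ and $m\ge L/\alpha$.
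In every equilibrium under the log score, the typical report is within distance $O_P(1)$ of a parlay of length $\ln n+O_P(\ln\ln n)$.
\end{theorem}

The proof is in \S~\ref{app:log}.
Such a parlay claims certainty on $\Theta(\ln n)$ events.

\subsection{Large lies under every rule}

\begin{theorem}\label{thm:all}
For every rule satisfying Condition~\ref{cond:proper}, there are $p\in(0,1)$ and $\gamma,A>0$ with the following property.
If $\theta=(p,\dots,p)$, then
\[ \Pr[\,R\text{ is $\gamma$-$\linf$ truthful}\,]\to0\qquad\text{as }n\to\infty, \]
uniformly over all $m\ge A\ln n$ and all equilibria.
\end{theorem}
\begin{proof}
In case (ii) of Lemma~\ref{lem:dichotomy}, take $p=1/2$, $A=2$ and $\gamma=1/4$.
A $\gamma$-$\linf$ truthful report is at distance $\Omega(\sqrt L)$ from every parlay of length $\Theta(L)$, so Theorem~\ref{thm:log} gives the claim.

In case (i), choose $\eta>0$ with $w(p)<1/\eta<B(z,p)/\KL(z\|p)$.
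We show that small lies gain at most about $L/\eta$, while the winner gains more.

\emph{Small lies.}
Choose $K>G''(p)$ with $\eta Kp(1-p)<1$.
For small $\gamma$ we have $|G'(u)-G'(p)|\le K|u-p|$ whenever $|u-p|\le\gamma$.
Let $|r-p|\le\gamma$ and $d=G'(r)-G'(p)$.
The gain of $r$ on one event is $d(Y_t-p)-B(p,r)$, where
\[ B(p,r)=\int_p^r\bigl(G'(r)-G'(u)\bigr)\,du\ge\int_0^{|d|/K}(|d|-Ks)\,ds=\frac{d^2}{2K}. \]
Also $\ln\E e^{\eta d(Y_t-p)}=(1+O(|d|))\,\eta^2d^2p(1-p)/2$.
After shrinking $\gamma$, it follows that $\E e^{\eta g(r,Y)}\le1$ for every $\gamma$-$\linf$ truthful report $r$.
By Lemma~\ref{lem:union}, with probability $1-o(1)$ every such submitted report has gain at most $(L+\sqrt L)/\eta$.

\emph{The winner.}
Consider a one-event expert who equals $z$ with probability $\pi$ and $(p-\pi z)/(1-\pi)$ otherwise.
Her mean gain is $\mu=\E B(Z_t,p)\ge\pi B(z,p)$.
Her mean information is $\kappa=\pi\KL(z\|p)+O(\pi^2)$.
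Fix $\pi$ and then $\epsilon>0$ so small that $(1-\epsilon)\mu/\kappa>1/\eta$, and let $A=1/\kappa$.
Use independent copies of this expert on $\lfloor(1-\epsilon)L/\kappa\rfloor$ events, and set $Z_t=p$ on the others.

Since $G'$ is locally bounded on $(0,1)$, rounding to $\Rep$ changes the mean gain of each copy by $O(1/m)$.
By Chebyshev's inequality, with probability $1-o(1)$,
\[ \imath\le(1-\epsilon/2)L\qquad\text{and}\qquad g(\hat Z,Y)\ge\bigl((1-\epsilon)\mu/\kappa-o(1)\bigr)L . \]
By Lemma~\ref{lem:expert}, $M$ satisfies the same lower bound with probability $1-o(1)$.
This bound exceeds $(L+\sqrt L)/\eta$ for large $n$.
So $R^*$ is $\gamma$-$\linf$ truthful with probability $o(1)$, and Lemma~\ref{lem:eq}(iii) completes the proof.
\end{proof}

\section{Discussion}

A large pack of equally informed forecasters obtains its variance from a few large lies on biased coins.
Under the quadratic score these lies are reversals, and under the log score they are parlays.
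Whether Simple Max is truthful in the long run therefore depends on which notion of truthfulness one needs.

\paragraph{Implications for practice.}
A platform that looks for strategic play by screening for overconfident predictions would catch parlays but miss reversals, which are no more confident than honest reports.
Under the quadratic score, the distortion also concentrates on the events closest to even odds.
Finally, the winner's lead over the truth is misleading.
By \eqref{eq:sandwich} she beats the true probabilities by about $\Gamma(a)$.
On a fresh draw of the same events her expected gain is $-\|X^*-b\|^2$, which is about $-\Gamma(a)$.

\paragraph{Limits of the results.}
Our three theorems become informative as $\ln n$ grows, and the constants are too large to give numerical predictions for realistic fields.
They describe typical reports up to the stated errors and do not determine an equilibrium exactly.
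Theorem~\ref{thm:floor}(a) is also weak when the floor is close to $0$, as happens when there are many fair coins.

\paragraph{Future work.}
For biased coins under the quadratic score, we have ruled out long-run $\linf$ truthfulness for $n=2$ and for large $n$, but not for the field sizes in between.
It would also be useful to allow private signals, which supply some variance at no cost, and to find how much private information is needed before reversals disappear.

\appendix

\section{Proofs omitted from Section~\ref{sec:quadratic}}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
\begin{proof}
Both the gain and the information are sums of independent terms, which vanish unless $|b_t|<c$.
Fix such a $t$.
The gain term is $g_t=(Z_t-b_t)^2+2(Z_t-b_t)(\xi_t-Z_t)$.
Since $\E[\xi_t\mid Z_t]=Z_t$, its mean is $\E(Z_t-b_t)^2=c^2-b_t^2$.
Since $|Z_t-b_t|\le2c$,
\[ \E[g_t^2\mid Z_t]=(Z_t-b_t)^2\bigl((Z_t-b_t)^2+4(1-c^2)\bigr)\le4(Z_t-b_t)^2 . \]

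The information term is $\imath_t=\ln\frac{1+Z_t\xi_t}{1+b_t\xi_t}$.
It satisfies $\E\imath_t=J(c)-J(b_t)$, $\E e^{-\imath_t}=1$, and $\imath_t\le\ln\frac{1+c}{1-c}\le2\beta(c)$.
For all real $s$ we have
\[ s^2\le(2+s_+)(s+e^{-s}-1). \]
For $s\le0$ this follows from Taylor's theorem.
For $s\ge0$, the right side minus the left vanishes at $0$ and has derivative $1-(1+s)e^{-s}\ge0$.
Hence $\E\imath_t^2\le(2+2\beta(c))\E\imath_t\le4\beta(c)\E\imath_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
\begin{proof}
If $a=1$, then $D(x)=\sum_t(1-x_t^2)^2\le4\|x-\xi\|^2$, so $g(x,\xi)+D(x)/12\le\|b-\xi\|^2$.
The right side has mean $\Gamma(1)$ and variance $\sum_t4b_t^2(1-b_t^2)\le4\Gamma(1)\le8L$, and Chebyshev's inequality gives the claim.

Now let $a<1$, so that $I(a)=L$.
Let $Z$ be the level-$a$ expert, and put
\[ \beta=\beta(a),\qquad f_t=(\beta(a_t)-\beta)b_t,\qquad F_t(z)=J(z)-\tfrac\beta2z^2-f_tz . \]
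If $|b_t|\le a$, then $f_t=0$ and $F_t$ is even.
So for every $t$, the function $F_t$ takes a single value $F_t^*$ on the support of $Z_t$.
On that support we also have $J'(z)=\artanh z=\beta z+f_t$.

\emph{Step 1: $F_t(z)-F_t^*\ge\frac\beta{12}d_t(z)$ for $|z|\le1$.}
Let $j(s)=J(\sqrt s)$, so that $j'(s)=\beta(\sqrt s)/2$.
Expanding gives
\begin{equation}\label{eq:F}
F_t(z)-F_t^*=\bigl[j(z^2)-j(a_t^2)-j'(a_t^2)(z^2-a_t^2)\bigr]+\bigl(j'(a_t^2)-j'(a^2)\bigr)(z-b_t)^2 .
\end{equation}
The power series shows that $j'$ is convex on $[0,1)$.
Since $a_t\ge a$, every chord of $j'$ with an endpoint at $a_t^2$ has slope at least
\[ \frac{j'(a^2)-j'(0)}{a^2}=\frac12\sum_{k\ge0}\frac{a^{2k}}{2k+3}\ge\frac\beta6 . \]
Thus the bracket in \eqref{eq:F} is at least $\frac\beta{12}(z^2-a_t^2)^2$.
The other term is at least $\frac\beta6(a_t^2-a^2)(z-b_t)^2$.

\emph{Step 2: an exponential moment.}
Define
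\[ \lambda(x,\xi)=\sum_t\Bigl(F_t^*-\tfrac\beta2x_t^2+(\beta x_t+f_t)\xi_t-\ln(1+b_t\xi_t)\Bigr). \]
Using $\ln\cosh s=\max_{|z|\le1}(sz-J(z))$, we find for each fixed $x\in[-1,1]^m$ that
\begin{align*}
\ln\E e^{\lambda(x,\xi)}&=\sum_t\Bigl(F_t^*-\tfrac\beta2x_t^2+\ln\cosh(\beta x_t+f_t)\Bigr)\\
&=-\sum_t\min_{|z|\le1}\Bigl(\tfrac\beta2(x_t-z)^2+F_t(z)-F_t^*\Bigr)\le-\tfrac\beta{24}D(x).
\end{align*}
The inequality uses Step 1 and $d_t(x_t)\le2d_t(z)+10(x_t-z)^2$.
By Lemma~\ref{lem:union}, with probability at least $1-\delta$,
\begin{equation}\label{eq:lambda}
\lambda(x_i,\xi)+\tfrac\beta{24}D(x_i)\le L+\rho\qquad\text{for all }i.
\end{equation}

\emph{Step 3: comparison with the expert.}
For $\xi_t=\pm1$ we have $\ln(1+z\xi_t)=J(z)+J'(z)(\xi_t-z)$.
On the support of $Z_t$, this equals $F_t^*-\frac\beta2z^2+(\beta z+f_t)\xi_t$.
Hence $\lambda(Z,\xi)=\imath$.
Moreover, $\lambda(x,\xi)-\frac\beta2g(x,\xi)$ does not depend on $x$, so
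\[ g(x_i,\xi)=g(Z,\xi)+\tfrac2\beta\bigl(\lambda(x_i,\xi)-\imath\bigr). \]
By \eqref{eq:cheb} and \eqref{eq:lambda}, with probability at least $1-3\delta$ we obtain, for all $i$,
\[ g(x_i,\xi)+\tfrac1{12}D(x_i)\le\Gamma(a)+3\rho+\tfrac2\beta\bigl(\rho+2\rho\sqrt\beta\bigr)\le\Gamma(a)+9\rho. \qedhere \]
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:ltwo} and~\ref{prop:two}}\label{app:props}
For a report $x$, let $\tau=\|x-b\|^2$, so that $g(x,\xi)=2\langle x-b,\xi-b\rangle-\tau$.

\begin{proof}[Proof of Proposition~\ref{prop:ltwo}]
Let $K=8\ln(20n^2)$ and $\epsilon=e^{-K/8}=1/(20n^2)$.
By Hoeffding's inequality, the gain deviates from $-\tau$ by at least $s$ in a given direction with probability at most $e^{-s^2/(8\tau)}$.

We first bound the lower tail of $M$.
Let $A_i$ be the event that all rivals of $i$ have negative gain, and condition on $i$ playing a best response $x$.
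The truthful report would win on all of $A_i$, while $x$ can win outside $A_i$ only if its gain is nonnegative.
Thus $\Pr[A_i\text{ and $i$ loses}]\le e^{-\tau/8}$, which is at most $\epsilon$ if $\tau\ge K$.
If instead $\tau<K$, then $\Pr[g(x,\xi)\le-2K]\le\epsilon$.
In both cases $\Pr[M\le-2K\text{ and $i$ loses}]\le\epsilon$.
Since forecaster 1 or 2 must lose, $\Pr[M\le-2K]\le2\epsilon$.

Now let $\pi$ be the probability that a given forecaster plays a report with $\tau\ge4K$.
Such a report has gain at most $-2K$ except with probability $\epsilon$.
By Lemma~\ref{lem:eq}(ii), it wins with probability at least $1/(2n)$.
Hence $\pi(1/(2n)-\epsilon)\le2\epsilon$, and so $\pi\le8n\epsilon$.
A report with $\tau<4K$ has gain above $-8K$ except with probability $\epsilon$.
Each forecaster's gain is therefore above $-8K$ except with probability $(8n+1)\epsilon$.

Finally, a report with $\tau\ge16K$ has gain at most $-8K$ except with probability $\epsilon$.
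It wins with probability at most $(8n+2)\epsilon<1/(2n)$, so it is not a best response.
Thus $\|r_i-\theta\|^2=\tau/4<4K$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Both equilibrium utilities equal $1/2$, since either forecaster can copy the other's strategy.
If the claim fails, there is a sequence of equilibria with $m\to\infty$ in which, say, $\|r_2-\theta\|_\infty\to0$ in probability.
Pass to a subsequence along which forecaster 2's value of $\tau$ converges in law to some $\tau_\infty\in[0,\infty]$.

Her gain then converges in law to a variable $V$ that, given $\tau_\infty$, is normal with mean $-\tau_\infty$ and variance $16p(1-p)\tau_\infty$.
Here $V=0$ when $\tau_\infty=0$, and $V=-\infty$ when $\tau_\infty=\infty$.
These two cases follow from Chebyshev's inequality, and the rest from Lindeberg's central limit theorem.
Event 1 contributes $o(1)$ to her gain, so the convergence is joint with $Y_1$, and $V$ is independent of $Y_1$.

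Fix $\epsilon\in(0,p)$.
Let forecaster 1 report the point of $\Rep$ nearest $p-\epsilon$ on event 1, and the truth elsewhere.
In the limit her gain is positive if $Y_1=0$, and at least $-8\epsilon$ otherwise.
The lower limit of her utility is therefore at least $(1-p)\Pr[V\le0]+p\Pr[V<-8\epsilon]$.
As $\epsilon\to0$, this tends to $\Pr[V<0]+(1-p)\Pr[V=0]$.
That quantity exceeds $1/2$ conditionally on every value of $\tau_\infty$, so the deviation is profitable for small $\epsilon$ and large $m$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:rules}}

\subsection{Proof of Lemma~\ref{lem:dichotomy}}\label{app:dichotomy}
\begin{proof}
Suppose (i) fails.
Fix $0<u<v<1$, let $w_0$ be the infimum of $w$ over regular points of $(u,v)$, and put $\tilde G=G+w_0h$.
An increment of the monotone function $G'$ is at least the integral of $G''$, and $G''\ge-w_0h''$ almost everywhere on $(u,v)$.
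So $\tilde G$ is convex on $[u,v]$.

For regular $p\in(u,v)$ and any $z\in[u,v]$, the gap between $\tilde G(z)$ and the tangent to $\tilde G$ at $p$ satisfies
\[ 0\le B(z,p)-w_0\KL(z\|p)\le(w(p)-w_0)\KL(z\|p). \]
Letting $w(p)\to w_0$ shows that $\tilde G$ is a uniform limit of affine functions on $[u,v]$, and hence is affine there.

Nested intervals must give the same $w_0$ and the same affine function.
By continuity, $G+w_0h$ is affine on $[0,1]$, and $w_0>0$ by strict convexity.
This gives (ii) for $r\in(0,1)$, and also for $S(0,0)=G(0)$ and $S(1,1)=G(1)$.
Since $G$ has infinite slope at both endpoints, properness forces $S(0,1)=S(1,0)=-\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}\label{app:log}
We use the Kolmogorov--Rogozin inequality.
For a real random variable $V$, let $Q(V;\lambda)=\sup_x\Pr[x\le V\le x+\lambda]$.

\begin{lemma}[{\citealp[Chapter III]{petrov1975}}]\label{lem:kr}
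There is an absolute constant $C_0$ such that, for independent $V_t$ and any $0<\lambda_t\le\lambda$,
\[ Q\Bigl(\sum_tV_t;\lambda\Bigr)\le C_0\lambda\Bigl(\sum_t\lambda_t^2\bigl(1-Q(V_t;\lambda_t)\bigr)\Bigr)^{-1/2}. \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Here $e^{g(r,y)}=P_r(y)/P_\theta(y)$.
Fix $\delta\in(0,1/2)$, and let $n$ be so large that $K=\alpha\delta n>1$.
Below, $C$ denotes constants depending only on $\alpha$ and $\delta$.

\emph{Step 1: the winning gain.}
Every outcome has probability at most $(1-\alpha)^m\le1/n\le1/K$.
For each outcome, take its shortest prefix of probability at most $1/K$.
These prefixes partition the outcomes and each has probability above $\alpha/K$, so there are at most $\delta n$ of them.
The parlay on the realized prefix gains at least $\ln K$.
Lemma~\ref{lem:eq}(i) and a union bound over these parlays give $\Pr[M<\ln K]\le\delta$.
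Since $\E e^{g(r,Y)}=1$, Lemma~\ref{lem:union} bounds $M$ from above.
So with probability at least $1-2\delta$,
\[ M\in W:=[\,L-\ln(1/(\alpha\delta)),\ L+\ln(1/\delta)\,]. \]

\emph{Step 2: the typical report aims at $W$.}
Call $r$ \emph{focused} if $\Pr_{Y\sim P_r}[g(r,Y)\in W]\ge\alpha\delta^2$.
Where $g(r,y)\in W$ we have $P_\theta(y)\le P_r(y)/K$.
An unfocused report therefore has gain in $W$ with true probability at most $\delta/n$.
By a union bound, $R^*$ is focused with probability at least $1-3\delta$.
By Lemma~\ref{lem:eq}(iii), $R$ is focused with probability at least $1-6\delta$.

\emph{Step 3: a focused report is near a parlay.}
Let $r$ be focused, and let $\nu_t=\min\{r_t,1-r_t\}$.
Under $P_r$, the gain on event $t$ is constant if $r_t\in\{0,\theta_t,1\}$.
Otherwise it takes two values, with probabilities $r_t$ and $1-r_t$, which differ by
\[ \Bigl|\ln\frac{r_t}{1-r_t}-\ln\frac{\theta_t}{1-\theta_t}\Bigr|\ge4|r_t-\theta_t|. \]
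Apply Lemma~\ref{lem:kr} to the nonconstant terms, with $\lambda_t=|r_t-\theta_t|$ and with $\lambda>1$ the length of $W$.
This gives $\sum_t\nu_t(r_t-\theta_t)^2\le C$.

Let $T=\{t:\nu_t<\alpha/2\}$, and for $t\in T$ let $s_t\in\{0,1\}$ be the endpoint nearest $r_t$.
On $T$ we have $|r_t-\theta_t|\ge\alpha/2$.
Therefore
\begin{equation}\label{eq:parlay}
\sum_{t\in T}\nu_t\le C,\qquad\sum_{t\notin T}(r_t-\theta_t)^2\le C,
\end{equation}
and $r$ is within distance $C$ of the parlay on $s$.

\emph{Step 4: the length.}
Let $\Lambda$ be the length of this parlay, so that $|T|\le\Lambda/\alpha$.
Write
\[ g(r,Y)-\Lambda=\sum_{t\in T}\ln P_{r_t}(Y_t)+\sum_{t\in T}\ln\frac{P_{\theta_t}(s_t)}{P_{\theta_t}(Y_t)}+\sum_{t\notin T}\ln\frac{P_{r_t}(Y_t)}{P_{\theta_t}(Y_t)} . \]
We bound the expected magnitude of each sum under $P_r$, using \eqref{eq:parlay}.
For the first it is $\sum_{t\in T}h(\nu_t)\le C\ln(2+|T|)$, since $h(\nu)\le\nu\ln N+1/N$ for all $N\ge1$.
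For the second it is at most $\ln(1/\alpha)\sum_{t\in T}\nu_t\le C$.
In the third, $r_t$ and $\theta_t$ lie in $[\alpha/2,1-\alpha/2]$, so each term has nonnegative mean, and both mean and variance at most $C(r_t-\theta_t)^2$.
The third sum thus has expected magnitude at most $C$.

Altogether, $\E_{Y\sim P_r}|g(r,Y)-\Lambda|\le C\ln(2+\Lambda)$.
Since $r$ is focused, it follows that $|\Lambda-L|\le C\ln(2+\Lambda)$.
This implies $\Lambda\le2L+C$, and hence $|\Lambda-L|\le C\ln(2+L)$.
\end{proof}

\end{document}
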